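\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}

\title{A Short Proof of $\delta$-Robust Selective Conformal Coverage\\ under Contaminated Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selective conformal prediction calibrates on examples that are believed to be exchangeable with the test example.
Asiaee, Aryan and Long showed that if this belief is correct for only $m$ of the $n$ selected examples, coverage is still at least $1-\alpha-(n-m)/(m+1)$, whatever the other scores may be.
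They reduce the claim to the classical conformal rank lemma at a shifted rank.
We give a direct proof.
Replace each contaminated score by zero, and replace the appended $\infty$ by the test score.
The conformal threshold can only drop, and it becomes a symmetric function of the exchangeable scores, so one count finishes the argument.
The proof needs no cited lemma, conditioning, tie-breaking or case distinction, and the contaminated scores may depend arbitrarily on all the others.
\end{abstract}

\section{Introduction}\label{sec:intro}

Split conformal prediction turns a point predictor into an interval whose half-width is an order statistic of held-out residuals.
When these residuals and the test residual are exchangeable, the interval covers with probability at least $1-\alpha$ \citep{vovk2005,shafer2008}.
With heterogeneous data, exchangeability may hold only within a stratum.
If that stratum has to be estimated, some of the selected residuals will not belong to it.

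\textbf{Motivating application: calibration across interventions.}
\citet{asiaee2026} meet this problem in gene perturbation screens, where the stratum consists of the interventions that leave a target gene unchanged.
Their main theorem bounds the loss of coverage in terms of the fraction $\delta$ of wrongly selected interventions.
Its proof has two layers: a reduction to the uncontaminated scores, and the classical guarantee for those scores, which is quoted from the literature.
We show that one layer suffices.

\textbf{Contributions.}
\begin{enumerate}
\item \textbf{A direct proof of $\delta$-robustness.}
We prove Theorem~1 of \citet{asiaee2026} from the definitions, using one entrywise comparison and one count.
The comparison deals with the contaminated scores and the appended $\infty$ together, so contamination adds no step to the argument.

\item \textbf{No loss in the bound.}
The count lands directly on the miscoverage bound $\alpha(n+1)/(m+1)$, which is stronger than the stated theorem.
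This bound is not new: it is an intermediate line of the original proof.
We record the level correction that it yields.
\end{enumerate}

\textbf{Organization.}
Earlier arguments are reviewed in Section~\ref{sec:related}, and notation is fixed in Section~\ref{sec:setup}.
Section~\ref{sec:delta} states the theorem and compares the proofs, and Section~\ref{sec:conclusion} closes the paper.
The complete proof is Appendix~\ref{app:proof} of the Supplementary Material.

\section{Related Work}\label{sec:related}

\textbf{Conformal prediction under exchangeability.}
The uncontaminated guarantee is usually derived from the rank lemma: among $m+1$ exchangeable scores, a given one is at most the $r$-th smallest of the other $m$ with probability at least $r/(m+1)$, for $1\le r\le m$ \citep{vovk2005,shafer2008}.
\citet[Lemma~1]{tibshirani2019} give a standard proof of the guarantee.
They show that replacing $\infty$ by the test score leaves the coverage event unchanged, and then appeal to the rank of the test score.
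Averaging exceedances of a symmetric threshold is older still, being the usual validity argument for permutation tests \citep{hoeffding1952}.
We borrow both the replacement and the averaging, but need only an inequality between thresholds in place of an equality of events.

\textbf{Conformal prediction under independent contamination.}
For independent data with Huber contamination rate $\epsilon$, \citet[Appendix~C of the arXiv version]{barber2023} bound miscoverage by $\alpha/(1-\epsilon)$.
For i.i.d.\ draws from a mixture, \citet[Remark~A.5]{cholaquidis2026} deduce this bound in one line from the uncontaminated guarantee, and \citet{clarkson2024} give additive bounds.
\citet[Lemma~2.2]{bashari2025} fix the numbers of inliers and outliers, each drawn i.i.d.
Bounding the empirical distribution function in their lemma by $1$ gives $\alpha(n+1)/(m+1)$ in that model.
Their proof conditions on the unordered inlier and outlier scores, taken to be distinct.
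The theorem considered here assumes no independence, and conditioning on the contaminated scores can then destroy the exchangeability of the rest.

\textbf{Selective calibration with arbitrary contamination.}
The closest work is \citet[Appendix~A]{asiaee2026}, the only earlier proof that we know of in this generality.
The idea of pushing the contaminated scores to the bottom is taken from there.
They then remove those scores and shift the rank.
We leave them in the list as constants and insert the test score at the same time, so the length of the list and the rank never change.
This arrangement of known ideas is all that we claim as new.

\section{Interventional Scores and Selective Calibration}\label{sec:setup}

We use the setting of \citet{asiaee2026}.
Fix a target variable $i$, a finite set $\calA_{\mathrm{cal}}$ of calibration interventions, a test intervention $a^\star\notin\calA_{\mathrm{cal}}$, and a level $\alpha\in(0,1)$.
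Given a fitted predictor $\hat f_i$, intervention $a$ has the score
\[
R_i^{(a)}=\big|Y_i^{(a)}-\hat f_i(a,X^{(a)})\big|\ \ge 0 .
\]

\subsection{Safe interventions}
Write $Z_{a,i}=0$ when intervention $a$ does not affect $i$, and let $\calA^\star=\{a\in\calA_{\mathrm{cal}}:Z_{a,i}=0\}$ be the \emph{safe} set.
The causal model matters only through the following hypothesis.

\begin{assumption}[Selective exchangeability]\label{ass:exch}
We have $Z_{a^\star,i}=0$, and the joint law of the scores $\big(R_i^{(a)}:a\in\calA^\star\cup\{a^\star\}\big)$ is invariant under permutations.
\end{assumption}

\subsection{The selective interval}
Let $Q_k(x)$ denote the $k$-th smallest entry of a finite list $x$, counted with multiplicity:
\begin{equation}\label{eq:Q}
Q_k(x)=\min_{|I|=k}\ \max_{j\in I}x_j .
\end{equation}
Fix a selected set $\widehat{\calA}\subseteq\calA_{\mathrm{cal}}$ of size $n\ge1$, and put $k=\lceil(n+1)(1-\alpha)\rceil\in\{1,\dots,n+1\}$.
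The threshold and the interval are
\[
\hat q=Q_k\big(\infty,\,(R_i^{(a)})_{a\in\widehat{\calA}}\big),
\qquad
C_{i,1-\alpha}=\big\{y:\ |y-\hat f_i(a^\star,X^{(a^\star)})|\le\hat q\big\}.
\]

\section{$\delta$-Robustness: Coverage from a Symmetric Threshold}\label{sec:delta}

Call a selected intervention, and its score, \emph{good} if the intervention is safe and \emph{bad} otherwise.

\begin{definition}[Contamination fraction]
Let $m=|\widehat{\calA}\cap\calA^\star|$ count the good interventions, and set
\[
\delta=\frac{n-m}{n},
\qquad
g(\delta,n)=\frac{\delta}{1-\delta+1/n}=\frac{n-m}{m+1}.
\]
For fixed $\delta<1$, the penalty $g(\delta,n)$ tends to $\delta/(1-\delta)$ as $n\to\infty$.
\end{definition}

\subsection{Main coverage theorem}

\begin{theorem}[$\delta$-robust coverage; \citealp{asiaee2026}]\label{thm:delta}
Let Assumption~\ref{ass:exch} hold.
For every selected set $\widehat{\calA}$, whatever the law of the bad scores and their dependence on the other scores,
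\[
\Pp\big(Y_i^{(a^\star)}\in C_{i,1-\alpha}\big)
=\Pp\big(R_i^{(a^\star)}\le\hat q\big)
\ \ge\ 1-\alpha-\alpha\,g(\delta,n)
\ \ge\ 1-\alpha-g(\delta,n).
\]
\end{theorem}

The rightmost bound is the one stated in Theorem~1 of \citet{asiaee2026}.

\begin{remark}[Idea of the proof]
Two things keep $\hat q$ from being a symmetric function of the $m+1$ exchangeable scores: it omits the test score, and it involves the bad scores.
Both are cured by \emph{lowering} entries, from $\infty$ to the test score and from each bad score to $0$.
At most $\alpha(n+1)$ entries lie above the lowered threshold, and each of the $m+1$ exchangeable scores is equally likely to be among them.
\end{remark}

\begin{remark}[Comparison with proofs by reduction]
The original proof bounds $\hat q$ below by the good order statistic of rank $r=k-(n-m)$.
It sets aside the cases $r\le0$ and $r>m$, quotes the rank lemma, and converts $r/(m+1)$ back into a bound in $\alpha$.
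One could instead compare the conformal $p$-value with the $p$-value of the good scores alone.
That route needs the translation from thresholds to $p$-values and the validity of the uncontaminated $p$-value.
Either way, a self-contained account consists of a reduction followed by a proof of the uncontaminated guarantee, ties included.
Appendix~\ref{app:proof} has no separate reduction and does not use that guarantee, which it proves as the case $m=n$.
\end{remark}

\begin{remark}[Random selection]
As in the original statement, $\widehat{\calA}$, $n$ and $m$ are treated as fixed.
Both proofs use only the exchangeability of the test score and the selected good scores.
So for a random selection that is independent of the scores in Assumption~\ref{ass:exch}, the theorem holds conditionally on $\widehat{\calA}$.
No proof can cover selections that depend arbitrarily on those scores.
For example, let the test score and $19$ safe scores be i.i.d.\ uniform on $(0,1)$, and select the $9$ smallest safe scores.
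With $\alpha=0.1$ we get $\delta=0$ and $k=9$, but the coverage is $9/20$.
\end{remark}

\begin{corollary}[Corrected level]\label{cor:corrected}
Let Assumption~\ref{ass:exch} hold, and let $\hat\delta$ be a constant with $\delta\le\hat\delta\le1$.
The interval computed at any level $\alpha'$ with
\[
0<\alpha'\le\frac{\alpha}{1+g(\hat\delta,n)}
\]
has coverage at least $1-\alpha$.
This range contains the level $\alpha-g(\hat\delta,n)$ of \citet[Corollary~1]{asiaee2026} whenever that level is positive.
\end{corollary}

For instance, take $n=40$ and $\alpha=\hat\delta=0.1$, so that $g(\hat\delta,n)=4/37$.
The subtractive level is negative and returns the whole real line.
The level $\alpha'=3.7/41$ returns a finite interval, whose half-width is the $38$th smallest score.

\section{Conclusion}\label{sec:conclusion}

The $\delta$-robustness theorem follows from the argument that proves ordinary split conformal coverage, once the bad scores are lowered together with the appended $\infty$.
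Contamination changes only the denominator: at most $\alpha(n+1)$ exceedances are shared among $m+1$ exchangeable scores rather than $n+1$.

\newpage
\begin{center}
{\Large Supplementary Material}
\end{center}

\appendix

\section{Proof of Theorem~\ref{thm:delta}}\label{app:proof}

\begin{proof}
\textbf{Setup.}
Write $R_0$ for the test score, $R_1,\dots,R_m$ for the good scores, and $R_{m+1},\dots,R_n$ for the bad scores.

\textbf{Step 1 (Compare).}
By \eqref{eq:Q}, lowering entries cannot raise $Q_k$, so
\[
T:=Q_k(R_0,R_1,\dots,R_m,\underbrace{0,\dots,0}_{n-m})
\ \le\
Q_k(\infty,R_1,\dots,R_m,R_{m+1},\dots,R_n)=\hat q .
\]

\textbf{Step 2 (Count).}
For $j\le m$, swapping $R_0$ and $R_j$ changes neither $T$ nor the law of $(R_0,\dots,R_m)$, so $\Pp(R_0>T)=\Pp(R_j>T)$.
In a list of $n+1$ entries, at most $n+1-k$ are strictly larger than the $k$-th smallest.
Therefore
\[
\Pp(R_0>\hat q)
\le\Pp(R_0>T)
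=\frac{\E\sum_{j=0}^m\1\{R_j>T\}}{m+1}
\le\frac{n+1-k}{m+1}
\le\frac{\alpha(n+1)}{m+1}
=\alpha+\alpha\,g(\delta,n).
\]
Taking complements and using $\alpha<1$ gives both bounds.
\end{proof}

\textbf{Tightness.}
The term $(n+1-k)/(m+1)$ in the last display gives coverage at least $r/(m+1)$, where $r=k-(n-m)\le m+1$.
This is the strongest bound in the original proof, and \citet{asiaee2026} observe that it is attained.
Indeed, suppose $r\ge1$, let $R_0,\dots,R_m$ be i.i.d.\ uniform on $(0,1)$, and set the bad scores to $0$.
Then $R_0\le\hat q$ exactly when $R_0$ is among the $r$ smallest of $R_0,\dots,R_m$, up to a null event, and this has probability $r/(m+1)$.

\section{Proof of Corollary~\ref{cor:corrected}}\label{app:corollary}

\begin{proof}
Put $\hat g=g(\hat\delta,n)$.
The function $g(\cdot,n)$ is increasing on $[0,1]$, so Theorem~\ref{thm:delta} at level $\alpha'$ bounds the miscoverage by $\alpha'(1+g(\delta,n))\le\alpha'(1+\hat g)\le\alpha$.
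The last claim follows from $\alpha-\hat g\le\alpha(1-\hat g)\le\alpha/(1+\hat g)$.
\end{proof}

\end{document}
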